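\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Batch Active Learning under Every Continuous Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large labeling jobs are issued in batches, and much of batch active learning is about making each batch diverse. How much this can help on a given data distribution has been understood only for special families, such as log-concave ones. We study the question for halfspaces in $\R^d$ with no assumption on the shape of the distribution. If hyperplanes have probability zero, then any learner that uses $r$ batches of $k\ge d$ labels has error at least $(cd/k)^r$ on some target, where $c$ is an absolute constant. This holds even if the learner knows the distribution and can query arbitrary points. In particular, the best single batch beats a uniform sample by at most an absolute constant factor. The key step is that Haussler's packing bound for halfspaces is tight under \emph{every} such distribution. We then allow subspaces of dimension two or more to carry mass. The optimal error from $k$ uniform samples is, up to absolute constants, their expected rank divided by $k$. We also determine the error of the best batch up to logarithmic factors. Selection can yield more than a constant factor only when low-dimensional subspaces hold most of the data, and in that case it can change the exponent of the learning curve.
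\end{abstract}

\section{Introduction}

When labels are bought by the hundred thousand, a learner cannot wait for one answer before asking the next question. It has to commit to a whole batch, and the usual advice is to make that batch diverse. Clustering, core-sets and $k$-means++ seeding have all been used for this purpose \cite{citovsky,sener,ash}.

Citovsky et al.~\cite{citovsky} proposed a way to quantify the benefit while analyzing their Cluster-Margin algorithm. They consider hyperplanes in an embedding space, and call a sampler $\beta$-efficient if its batch leaves a version space whose diameter is at most $\beta$ times that left by a uniform sample of the same size $k$. They also exhibit a distribution, supported on a segment, for which every sampler has $\beta=\Omega(1/\log k)$.

One hard distribution says little about the embedding that a practitioner actually has. Learned embeddings are clustered, curved and anisotropic, and diverse sampling is meant to exploit this structure. Uniform sampling achieves error $O(d/k)$ in dimension $d$, whereas a one-dimensional argument only rules out error below order $1/k$. This leaves room for a favorable geometry to save a factor of $d$ in every round. Lower bounds with the right dependence on $d$ are known for uniform, log-concave and closely related distributions. Their proofs compare disagreement probability with Euclidean angle, and no such comparison holds in general.

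In this paper, we show that no favorable geometry exists among continuous distributions, and we identify the degenerate structure that does help. Our contributions are the following.
\begin{itemize}\setlength\itemsep{0mm}
\item For every distribution that gives no mass to hyperplanes, $r$ batches of size $k\ge d$ leave error at least $(cd/k)^r$. Uniform sampling matches this for $r=1$ under each such distribution. Under log-concave distributions, uniform sampling within the margin matches it for all $r\le e^d$.
\item Under every such distribution, halfspaces have $\epsilon$-covering number $(\Theta(1)/\epsilon)^{d-1}$ and sample complexity $\Theta((d+\log(1/\delta))/\epsilon)$, whether or not the distribution is known. For these distributions, this proves the realizable conjecture of Ben-David, Lu and P\'al~\cite{blp} for halfspaces in every dimension, with a constant independent of the dimension.
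\item For every distribution that gives no mass to lines through the origin, the optimal error from $k$ uniform samples is $\Theta(\E[\text{rank of the sample}]/k)$.
\item For the same distributions, a round-robin sampler whose clusters are subspaces is optimal among all one-batch methods, up to a factor $O(\log^2\min\{d,k+1\})$.
\end{itemize}

\subsection{Related Work}

The classical $\Omega(d/\epsilon)$ sample complexity bound \cite{ehkv} uses a distribution designed for the purpose. For halfspaces under a prescribed distribution, Long~\cite{long} proved this bound for the uniform distribution on the sphere. Balcan and Long~\cite{bl} extended it, together with an $\Omega(d\log(1/\epsilon))$ bound for active learning, to log-concave and nearly log-concave distributions, and Balcan and Zhang~\cite{bz} treated $s$-concave ones. These are the closest results that we know of. Sabato et al.~\cite{sst} give distribution-specific bounds for large-margin learning, for a family of light-tailed distributions. Haussler~\cite{haussler} bounded covering numbers from above under all distributions. Cover~\cite{cover} showed that all point sets in general position of a given size and dimension admit the same number of linear dichotomies, but this does not say how far apart the dichotomies are.

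Ben-David, Lu and P\'al~\cite{blp} conjectured that knowing the unlabeled distribution saves at most a constant factor in labels, and proved it for basic classes on the real line under smooth distributions. No constant works for all classes and all distributions \cite{dss,gps}. The counterexamples in those two papers are discrete.

On the algorithmic side, margin-based active learning is analyzed in \cite{bbz,bl}, and Gentile et al.~\cite{gwz} give guarantees for diverse batches under a model of label noise. Hopkins et al.~\cite{hklm} learn halfspaces under any distribution with $\tilde O(d\log(1/\epsilon))$ membership queries. Sharma~\cite{sharma} recently obtained a similar bound from an unlimited pool, for distributions of full support that give no mass to hyperplanes. Our lower bound shows that these label counts are nearly optimal for each of those distributions separately. Whether data selection can improve scaling laws is studied in \cite{sorscher}, with an analysis for Gaussian data.

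Several of our tools are borrowed. Comparing the number of possible transcripts with a covering number is due to Kulkarni et al.~\cite{kmt}, and gives the $d/k$ bound for Euclidean error in one-bit sensing \cite{jlbb}. Radial isotropic position comes from \cite{tyler,forster}, and was used for upper bounds in \cite{hklm}. We also use the barrier potential of Batson, Spielman and Srivastava~\cite{bss} and the sampling argument of Clarkson and Shor~\cite{cs}. The new ingredient is the hard distribution over targets that we build with them.

\section{Setting and Algorithms}\label{sec:setting}

Let $d\ge2$. For $w\in\R^d$, let $h_w(x)=+1$ if $w\cdot x\ge0$ and $h_w(x)=-1$ otherwise. Given a distribution $\D$ on $\R^d$, the distance between classifiers is $\rho(f,g)=\D\{x:f(x)\ne g(x)\}$. Labels come from an unknown target $h_w$, and the error of $g$ is $\rho(g,h_w)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. They never depend on $d$ or $\D$.

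\begin{definition}
$\D$ is \emph{diffuse} if every line through the origin has probability zero. It is \emph{continuous} if every hyperplane through the origin has probability zero.
\end{definition}

Every distribution with a density is continuous. Affine halfspaces are covered by the lifting $x\mapsto(x,1)$, under which diffuse simply means having no atoms. Diffuse distributions may charge coordinate subspaces, as sparse embeddings do. We measure such concentration by
\[
\tau(s)=\min_{\dim V\le s}\D(\R^d\setminus V),\qquad
R_k=\E_{x_1,\dots,x_k\sim\D}\big[\dim\spn(x_1,\dots,x_k)\big].
\]
The minimum is over linear subspaces, and is attained because $V\mapsto\D(V)$ is upper semicontinuous on each Grassmannian.

An \emph{$(r,k)$-learner} knows $\D$ and may use unlabeled data and random bits freely. In each of $r$ rounds it chooses $k$ arbitrary points of $\R^d$ and receives their labels. It then outputs any classifier. This includes every pool-based method, with any pool size and any model architecture. Let $\Err_{r,k}(\D)$ be the infimum, over such learners, of the supremum over targets of the expected error. Let $\Err^u_k(\D)$ be the same quantity when there is one batch and it is a \emph{uniform sample}, that is, $k$ independent draws from $\D$.

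We use two passive learners. The one-inclusion predictor \cite{hlw} has, on any $k+1$ points, no more leave-one-out mistakes than the VC dimension of the class restricted to those points. Hanneke's learner \cite{hanneke} has error at most $C(d+\log(1/\delta))/k$ with probability $1-\delta$ on a class of VC dimension $d$. Neither needs to know $\D$. Our upper bounds for batch selection come from the following two samplers.

\textbf{Uniform-Margin.} This is a variant of the margin algorithm of \cite{bbz}, with no diversification. It has a parameter $\lambda\in(0,1)$ and starts from any unit vector $\hat w_0$. For $i=0,\dots,r-1$, let $b_i=\pi\lambda^i$ and let $\D_i$ be $\D$ conditioned on $|\hat w_i\cdot x|\le b_i$. Label $k$ independent draws from $\D_i$ and run Hanneke's learner on them. Among unit vectors within angle $b_i$ of $\hat w_i$, let $\hat w_{i+1}$ be one whose halfspace is closest under $\D_i$ to the result. Output $h_{\hat w_r}$.

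\textbf{Subspace-Round-Robin.} Let $J=\lceil\log_2\min\{d,k+1\}\rceil$, and for $j=0,\dots,J$ let $U_j$ be a subspace attaining $\tau(2^j)$. The clusters are $X_j=U_j\setminus(U_0\cup\dots\cup U_{j-1})$ for $j=1,\dots,J$. In each cluster of positive mass, label $\lfloor k/J\rfloor$ independent draws from $\D$ conditioned on that cluster, and classify the cluster with the one-inclusion predictor. Classify the remaining points arbitrarily. As in Cluster-Margin, the clusters are computed once and receive equal shares of the batch.

\section{Theoretical Analysis}

We first give the general lower bound and its consequences for continuous distributions, and then turn to distributions that concentrate on subspaces. Proofs are in Appendix~\ref{app}.

\subsection{The Limit of Batch Selection and Connection to $\beta$-efficient Sampling}

\begin{theorem}\label{thm:main}
Let $\D$ be continuous. There is a distribution $\Pi$ over targets, depending only on $\D$, such that for all $r,k\ge1$, every $(r,k)$-learner has error at least
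\[
c\Big(1+\frac{ek}{d-1}\Big)^{-r}
\]
with probability at least $1-2^{-(d-1)}$ when the target is drawn from $\Pi$. More generally, if $\D$ is diffuse, then for every integer $1\le s\le d-1$,
\[
\Err_{r,k}(\D)\ge c\,\tau(s)\Big(1+\frac{50k}{s}\Big)^{-r}.
\]
\end{theorem}

For $k\ge d$ the first bound is at least $(cd/k)^r$. For $k=1$ it says that fully sequential learning needs $\Omega(d\log(1/\epsilon))$ labels under every continuous distribution. The second bound shows that the conclusion is robust. It persists, with other constants, as long as no subspace of dimension at most $d/2$ holds more than $99\%$ of the data. The geometric fact behind the theorem is a converse to Haussler's bound.

\begin{theorem}\label{thm:entropy}
Let $\D$ be continuous and $0<\epsilon\le1$. The least number $N(\epsilon)$ of $\rho$-balls of radius $\epsilon$ that cover all halfspaces satisfies
\[
(c/\epsilon)^{d-1}\le N(\epsilon)\le(C/\epsilon)^{d-1}.
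\]
\end{theorem}

To connect this with $\beta$-efficiency, let $\Delta(S)$ be the supremum of $\rho(h_w,h_{w'})$ over halfspaces that agree on $S$. This is the diameter of the version space for the worst target, which is the quantity computed in the examples of \cite{citovsky}.

\begin{corollary}\label{cor:beta}
For every continuous $\D$ the following hold.
\begin{enumerate}\setlength\itemsep{0mm}
\item[(i)] $c\min\{1,d/k\}\le\Err_{1,k}(\D)\le\Err^u_k(\D)\le\min\{1,d/k\}$.
\item[(ii)] If $k\ge d$, $S$ is any set of $k$ points and $S^u$ is a uniform sample of size $k$, then
\[
\Delta(S)\ge\frac{c}{\log(ek/d)}\,\E\,\Delta(S^u).
\]
\item[(iii)] For $\epsilon\le c$ and $\delta\le1/4$, the number of uniform samples needed to reach error $\epsilon$ with probability $1-\delta$ on every target is $\Theta((d+\log(1/\delta))/\epsilon)$, with or without knowledge of $\D$.
\end{enumerate}
\end{corollary}

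Part (ii) extends the bound $\beta=\Omega(1/\log k)$ of \cite{citovsky} from one distribution to all continuous ones, uniformly in $d$. Part (i) shows that a sampler which does gain this logarithm in diameter gains only a constant in optimal error, since a good learner removes the logarithm from a uniform sample. The dependence on $r$ in Theorem~\ref{thm:main} is also attained without diversity.

\begin{proposition}\label{prop:margin}
Let $\D$ be isotropic and log-concave, and suppose $\lambda=C(d+\log(r/\delta))/k<1$. With probability at least $1-\delta$, Uniform-Margin has error at most $C\lambda^r$.
\end{proposition}

Thus for $k\ge d$, $r\le e^d$ and constant confidence, no continuous distribution is easier than the Gaussian by more than a constant factor in batch size. Some are harder when $r\ge2$: there are distributions on which adaptivity does not improve the $1/\epsilon$ label complexity \cite{dasgupta,sharma}.

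\subsection{When Diversity Helps}

To measure the gain from selection on a degenerate distribution, we first need the exact order of the baseline.

\begin{theorem}\label{thm:rank}
For every diffuse $\D$ and every $k\ge1$,
\[
c\,\frac{R_k}{k}\le\Err^u_k(\D)\le\frac{R_k}{k}.
\]
The upper bound is achieved without knowledge of $\D$.
\end{theorem}

So the whole learning curve is determined, up to a constant factor, by the linear dependencies among unlabeled points. For the best batch, the relevant quantity is
\[
M_k=\max_{1\le s\le d-1}\tau(s)\min\{1,s/k\}.
\]

\begin{theorem}\label{thm:select}
For every diffuse $\D$ and every $k\ge1$, with $J=\lceil\log_2\min\{d,k+1\}\rceil$,
\[
cM_k\le\Err_{1,k}(\D)\le3J^2M_k.
\]
The upper bound is achieved by Subspace-Round-Robin.
\end{theorem}

\begin{corollary}\label{cor:power}
Let $\D$ be diffuse with $\tau(s)=\Theta(s^{-a})$ for $1\le s\le d/2$, where $a>0$. Then for $k\le d/2$,
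\[
\Err^u_k(\D)=\Theta\big(k^{-a/(1+a)}\big),\qquad
\Err_{1,k}(\D)=\tilde\Theta\big(k^{-\min\{a,1\}}\big).
\]
Here the constants depend only on $a$ and on those in the hypothesis, and $\tilde\Theta$ hides a factor of at most $\log^2(2k)$.
\end{corollary}

An example is a mixture of Gaussians on mutually orthogonal planes, with weights proportional to $i^{-1-a}$. The first exponent also appears in Hutter's model of learning by memorization \cite{hutter}. The gain from selection is polynomial here, and it comes from oversampling rare subspaces. Within each cluster the sample is uniform.

\subsection{Construction of the Hard Targets}

We outline the construction for continuous $\D$, with $t=d-1$.

\textbf{Sampling step.} Draw $t$ data points and let the target be the hyperplane through them. In parameter space each data point is a hyperplane, and the target is the vertex where $t$ of these meet.

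\textbf{Counting step.} If such targets were often $\epsilon$-close to a fixed halfspace, then the version space of that halfspace after about $t/\epsilon$ random labels would have many vertices. This alone loses about half of the exponent, because a polyhedron with that many facets can have roughly $\epsilon^{-t/2}$ vertices.

\textbf{Conditioning step.} We therefore keep only those tuples for which the vertex has a normal cone of solid angle at least $c^t$, whichever labels the points receive. Normal cones at distinct vertices do not overlap, so any polyhedron has at most $C^t$ such vertices. After a linear change of coordinates, at least a $c^t$ fraction of all tuples is kept. Factors of the form $C^t$ only rescale $\epsilon$ by a constant.

For diffuse distributions we must also keep the target from containing a subspace of positive mass, and Theorem~\ref{thm:rank} requires running the construction at many scales at once.

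\section{Conclusion}

For halfspaces on a fixed embedding, we have shown that the best batch improves on a uniform sample by at most an absolute constant under every continuous distribution, and that $r$ batches never beat $(cd/k)^r$. Larger gains require concentration on subspaces, and for one batch a round-robin scheme captures them up to logarithmic factors. Our constants are far from sharp, so the results do not conflict with the savings of up to about a factor of three reported in \cite{citovsky}. They concern the worst target for each distribution, and leave room for methods that rely on the target avoiding dense regions. Removing the logarithmic gap in Theorem~\ref{thm:select} and treating distributions with atoms remain open.

\appendix

\section{Extended Theoretical Analysis}\label{app}

All our lower bounds follow from one construction, which we state first.

\begin{definition}
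A \emph{layer} is a tuple $(V,V',s,p)$, where $V\subset V'$ are subspaces, $s\ge1$ is an integer and $p>0$, such that $\D(V'\setminus W)\ge p$ for every subspace $W\supseteq V$ with $\dim W<\dim V+s$.
\end{definition}

\begin{theorem}\label{thm:prior}
Let $\D$ be diffuse, and let $(V_\ell,V'_\ell,s_\ell,p_\ell)$, $\ell=1,\dots,m$, be layers with $V'_\ell\subseteq V_{\ell+1}$ for $\ell<m$. Put $t_\ell=\lceil s_\ell/17\rceil$ and $t=\sum_\ell t_\ell$. Then there exist
\begin{itemize}\setlength\itemsep{0mm}
\item a linear map $A=(A_1,\dots,A_m):\R^d\to\R^t$, where $A_\ell:\R^d\to\R^{t_\ell}$ vanishes on $V_\ell$,
\item a vector $w_0\in\R^d$ and a distribution $\Pi$ on $\W=\{w_0+A^\top\theta:\theta\in\R^t\}$,
\end{itemize}
such that for every classifier $g$ and every $\epsilon>0$,
\begin{equation}\label{eq:ball}
\Pi\{w:\rho(g,h_w)\le\epsilon\}\le(\epsilon/\epsilon_0)^t,
\qquad\text{where}\quad
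\epsilon_0=c\prod_{\ell=1}^m\Big(\frac{t\,p_\ell}{t_\ell}\Big)^{t_\ell/t}.
\end{equation}
If $\D$ is continuous, the same holds for the single layer $(\{0\},\R^d,d-1,1)$ with $t=t_1=d-1$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:prior}}

We need four lemmas. Fix $\kappa=1/1000$. Given $A$ and $w_0$, call a tuple $\mathbf x=(x_1,\dots,x_t)$ \emph{regular} if it has the following two properties.
\begin{enumerate}\setlength\itemsep{0mm}
\item[(R1)] $Ax_1,\dots,Ax_t$ is a basis of $\R^t$, and for each choice of signs, the cone generated by $\pm Ax_1,\dots,\pm Ax_t$ has standard Gaussian measure at least $\kappa^t$.
\item[(R2)] The unique $w(\mathbf x)\in\W$ orthogonal to $x_1,\dots,x_t$ satisfies $\D(w(\mathbf x)^\perp)=0$.
\end{enumerate}
Existence and uniqueness of $w(\mathbf x)$ follow from (R1). Neither property depends on the order of the points.

\begin{lemma}\label{lem:vertex}
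Fix $A$, $w_0$, a classifier $g$ and $\epsilon>0$. Let $F$ be the set of regular tuples with $\rho(g,h_{w(\mathbf x)})\le\epsilon$. Then $\D^t(F)\le(8\epsilon/\kappa)^t$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon\le1/4$ and $F\neq\emptyset$. Let $u=w(\mathbf x')$ for some $\mathbf x'\in F$. By (R2) and the triangle inequality, every $\mathbf x\in F$ satisfies
\[
\D\{y:h_u(y)\,(w(\mathbf x)\cdot y)>0\}\ge1-2\epsilon .
\]
Let $n=\lceil t/(2\epsilon)\rceil$, draw $y_1,\dots,y_n$ independently from $\D$, and set
\[
P=\{\theta\in\R^t:\ h_u(y_j)(w_0\cdot y_j+\theta\cdot Ay_j)\ge0\text{ for all }j\}.
\]
Call a $t$-subset $I\subseteq[n]$ \emph{visible} if $(y_j)_{j\in I}\in F$ and the point $\theta_I$ at which the constraints in $I$ are tight satisfies all other constraints strictly. Since $n-t\le t/(2\epsilon)$, each $I$ is visible with probability at least $\D^t(F)(1-2\epsilon)^{n-t}\ge4^{-t}\D^t(F)$.

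Distinct visible sets give distinct points of $P$, because $I$ is exactly the set of constraints tight at $\theta_I$. If $I$ is visible and $\xi=\sum_{j\in I}a_jh_u(y_j)Ay_j$ with all $a_j>0$, then $\theta_I$ is the unique minimizer of $\xi\cdot\theta$ over $P$. The open cones formed by these vectors $\xi$ are therefore disjoint for distinct visible sets. By (R1), at most $\kappa^{-t}$ sets are visible. Taking expectations gives $\binom nt4^{-t}\D^t(F)\le\kappa^{-t}$, and $\binom nt\ge(n/t)^t\ge(2\epsilon)^{-t}$.
\end{proof}

The remaining lemmas show that regular tuples can be made common. The next one supplies an approximate radial isotropic position, by the variational method associated with \cite{tyler,forster}.

\begin{lemma}\label{lem:forster}
Let $(V,V',s,p)$ be a layer and $\sigma=s-1/2$. There are a probability measure $\mu\le\D/p$ concentrated on $V'\setminus V$ and a linear map $L:\R^d\to\R^s$ vanishing on $V$ such that, for $x\sim\mu$, the vector $z=Lx/\|Lx\|$ is defined almost surely and $\E[zz^\top]\preceq I/\sigma$.
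\end{lemma}

\begin{proof}
For $i=1,\dots,s$, draw $y_i$ from $\D$ conditioned on $V'\setminus(V+\spn(y_1,\dots,y_{i-1}))$. This set has mass at least $p$. Let $\mu$ be the average of the laws of the $y_i$, so that $\mu\le\D/p$. The $y_i$ are linearly independent modulo $V$, so a Gaussian random map from $\R^d/V$ to $\R^s$ almost surely sends them to a basis. By Fubini's theorem there is a fixed $L_0:\R^d\to\R^s$, vanishing on $V$, that does so almost surely. A subspace $U\subseteq\R^s$ contains at most $\dim U$ vectors of a basis. Hence, for $x\sim\mu$, the unit vector $v=L_0x/\|L_0x\|$ satisfies $\Pr[v\in U]\le\dim U/s$.

There is $\eta\in(0,1)$ such that
\[
\Pr[\dist(v,U)<\eta]\le\frac{\dim U}{s-1/4}\qquad\text{for all subspaces }U\subseteq\R^s.
\]
Indeed, this is trivial for $U=\{0\}$. If it failed along a sequence $\eta\to0$, a subsequence of the offending subspaces would have a common dimension $j\ge1$ and converge to some $U$. Then $\Pr[v\in U]\ge j/(s-1/4)>j/s$, a contradiction.

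Consider $\Psi(M)=\sigma\,\E\log(v^\top Mv)-\log\det M$ on the matrices $0\prec M\preceq I$. Write the eigenvalues of $M$ as $e^{-a_1},\dots,e^{-a_s}$, and for $a\ge0$ let $U_a$ be spanned by the eigenvectors with $a_i>a$. Then $v^\top Mv\ge e^{-a}\dist(v,U_a)^2$, so
\[
\Pr\big[-\log(v^\top Mv)>a+2\log(1/\eta)\big]\le\frac{\dim U_a}{s-1/4}.
\]
Integrating over $a\ge0$ gives
\[
\Psi(M)\ge\Big(1-\frac{\sigma}{s-1/4}\Big)\sum_ia_i-2\sigma\log(1/\eta).
\]
This tends to infinity as $\det M\to0$, so $\Psi$ has a minimizer $M$. Put $L=M^{1/2}L_0$. For a unit vector $e$ and small $\delta>0$, comparing $M$ with $M^{1/2}(I-\delta ee^\top)M^{1/2}$ gives
\[
\sigma\,\E\log(1-\delta(e\cdot z)^2)-\log(1-\delta)\ge0.
\]
Dividing by $\delta$ and letting $\delta\to0$ yields $\sigma\,\E(e\cdot z)^2\le1$.
\end{proof}

The third lemma is where diffuseness is used.

\begin{lemma}\label{lem:null}
Let $\D$ be diffuse, $V$ a subspace and $n\ge0$. For $\D^n$-almost every $(x_1,\dots,x_n)$ the following holds. If $S=\spn(x_1,\dots,x_n)$ has $\D(S)=0$ and exactly $j$ of the points lie outside $V$, then there is a subspace $W\supseteq V$ with $\dim W\le\dim V+2j$ such that $\D(S+\R x)=0$ for all $x\notin W$.
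\end{lemma}

\begin{proof}
Call a subspace $S+\R y$ \emph{heavy} if $y\notin S+V$ and it has positive mass. It suffices to show that almost surely, when $\D(S)=0$, there are at most $j$ heavy subspaces. We can then take $W$ to be the sum of $V$, $S$ and all of them. Note that two distinct heavy subspaces meet in $S$, and that a heavy subspace meets $V$ inside $S$.

Suppose the claim fails with positive probability, for some $j\le n$. Draw further independent points $y_1,y_1',\dots,y_{j+1},y'_{j+1}$ from $\D$. With positive probability, $\D(S)=0$, exactly $j$ of the $x_i$ lie outside $V$, and there are distinct heavy subspaces $S_1,\dots,S_{j+1}$ with $y_l,y_l'\in S_l$ for all $l$.

Since $\D$ is diffuse, $y_l$ and $y_l'$ are almost surely linearly independent. As $S$ has codimension one in $S_l$, their span contains a nonzero vector of $S$. Expanding that vector in terms of the $x_i$, we find an index $i=i(l)$ with
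\[
x_i\in T_{i,l}:=\spn\big(\{x_{i'}:i'\ne i\}\cup\{y_l,y_l'\}\big)\subseteq S_l.
\]
If $x_{i(l)}\in V$ for some $l$, then $x_i\in T_{i,l}\cap V\subseteq S$ for $i=i(l)$. Otherwise the pigeonhole principle gives $l\ne l'$ with $i(l)=i(l')=i$, and then $x_i\in T_{i,l}\cap T_{i,l'}\subseteq S$. In both cases $x_i$ lies in a subspace of mass zero that is a function of the other points only. For each of the finitely many choices of $i,l,l'$ this has probability zero, a contradiction.
\end{proof}

Let $\mu_\ell$ and $L_\ell$ be given by Lemma~\ref{lem:forster} for layer $\ell$, and let $\nu=\mu_1^{t_1}\otimes\dots\otimes\mu_m^{t_m}$.

\begin{lemma}\label{lem:regular}
In both cases of Theorem~\ref{thm:prior}, there are $A$ of the stated form and $w_0$ such that $\mathbf x\sim\nu$ is regular with probability at least $c^t$.
\end{lemma}

\begin{proof}
Expose the points one at a time, layer by layer. Fix a layer $\ell$, write $s=s_\ell$ and $\sigma=s-1/2$, and let $z_1,\dots,z_{t_\ell}\in\R^s$ be the normalized images of its points under $L_\ell$. Define
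\[
\alpha_i=1-\frac{i-1}{\sigma},\qquad
H_i=\sum_{j\le i}\alpha_jz_jz_j^\top,\qquad
u_i=32+\frac{32i}{s},\qquad
\Phi_i=\tr(u_iI-H_i)^{-1}.
\]
Thus $\Phi_0=s/32$. Since $t_\ell\le s$, we have $\alpha_i\ge(t_\ell-i+1)/(2t_\ell)$, and so $\prod_{i\le t_\ell}\alpha_i\ge(2e)^{-t_\ell}$. Say that step $i$ \emph{succeeds} if
\begin{enumerate}\setlength\itemsep{0mm}
\item[(a)] $\dist(z_i,\spn(z_1,\dots,z_{i-1}))^2\ge\alpha_i/2$,
\item[(b)] $H_i\prec u_iI$ and $\Phi_i\le s/32$, and
\item[(c)] the span in $\R^d$ of all points exposed so far, in all layers, has $\D$-mass zero.
\end{enumerate}
We condition on a history in which all earlier steps succeeded.

The squared distance in (a) lies in $[0,1]$, and has mean at least $\alpha_i$ by Lemma~\ref{lem:forster}. So (a) holds with probability at least $\alpha_i/2$.

For (b) we use the upper barrier argument of \cite{bss}. Let
\[
G=(u_iI-H_{i-1})^{-1},\qquad Q=\frac{G^2}{\Phi_{i-1}-\tr G}+G.
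\]
Comparing eigenvalues gives $\Phi_{i-1}-\tr G\ge(32/s)\tr G^2>0$, so $\tr Q\le s/32+\Phi_{i-1}\le s/16$. Suppose $\alpha_iz_i^\top Qz_i\le1$. Then $\alpha_iz_i^\top Gz_i<1$, so $H_i\prec u_iI$, and the Sherman--Morrison formula gives
\[
\Phi_i=\tr G+\frac{\alpha_iz_i^\top G^2z_i}{1-\alpha_iz_i^\top Gz_i}\le\Phi_{i-1}.
\]
Since $\E[z_i^\top Qz_i]\le s/(16\sigma)\le1/8$, Markov's inequality shows that (b) fails with probability at most $\alpha_i/8$.

In the continuous case (c) always holds, since at most $d-1$ points are exposed. In the general case, apply Lemma~\ref{lem:null} with $V=V_\ell$. This is legitimate because the law of the history is absolutely continuous with respect to a power of $\D$. Points of earlier layers lie in $V_\ell$, so $j=i-1$. Hence (c) can fail only if $z_i$ lies in $L_\ell W$, which has dimension at most $2(i-1)$. By Lemma~\ref{lem:forster} this has probability at most $2(i-1)/\sigma$. As $17(i-1)\le s-1<\sigma$, this is at most $2/17\le\alpha_i/8$.

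Each step therefore succeeds with conditional probability at least $\alpha_i/4$, and all $t$ steps succeed with probability at least $(8e)^{-t}$. On that event, the $t_\ell\times s_\ell$ matrix $Z_\ell$ with rows $\sqrt{\alpha_i}\,z_i^\top$ satisfies
\[
\|Z_\ell\|\le8,\qquad\det(Z_\ell Z_\ell^\top)\ge\prod_i(\alpha_i^2/2)\ge(8e^2)^{-t_\ell}.
\]
There are at most $(17e)^{t_\ell}$ ways to choose $t_\ell$ columns of $Z_\ell$. By the Cauchy--Binet formula, one choice gives a square matrix $B_\ell$ with $\det(B_\ell)^2\ge(136e^3)^{-t_\ell}$. By the pigeonhole principle, we can fix one choice for each layer so that all steps succeed and all these determinant bounds hold on an event $\Omega$ of probability at least $(136e^2)^{-t}$.

Let $A_\ell$ be $K^\ell$ times the map formed by the chosen coordinates of $L_\ell$, where $K$ is large. If $x$ is a point of layer $\ell$, then $A_{\ell'}x=0$ for $\ell'>\ell$, because $x\in V'_\ell\subseteq V_{\ell'}$. Form the $t\times t$ matrix $B$ whose row for the $i$th point $x$ of layer $\ell$ is $Ax$ multiplied by $K^{-\ell}\sqrt{\alpha_i}/\|L_\ell x\|$. It is block triangular with diagonal blocks $B_\ell$, and for each fixed tuple its other blocks tend to zero as $K\to\infty$. Fix $K$ so large that $\|B\|\le9$ on an event $\Omega'\subseteq\Omega$ with $\nu(\Omega')\ge\nu(\Omega)/2$. Each cone in (R1) is the image under $B^\top$ of an orthant $O$. On $\Omega'$ its Gaussian measure is
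\[
|\det B|\int_O(2\pi)^{-t/2}e^{-\|B^\top y\|^2/2}\,dy
\ \ge\ \frac{|\det B|}{(2\|B\|)^t}
\ \ge\ \big(18\sqrt{136e^3}\big)^{-t}\ \ge\ \kappa^t.
\]

Finally, draw $w_0$ from the standard Gaussian. Fix $\mathbf x\in\Omega'$ with span $S$. Then $w(\mathbf x)$ is the projection of $w_0$ onto $S^\perp$ along the range of $A^\top$. For $y\notin S$, the quantity $w(\mathbf x)\cdot y$ is a nonzero linear function of $w_0$, and so is almost surely nonzero. By (c), $\D(S)=0$. Fubini's theorem now gives a fixed $w_0$ for which (R2) holds for $\nu$-almost every $\mathbf x\in\Omega'$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
Take $A$ and $w_0$ from Lemma~\ref{lem:regular}. Let $\Pi$ be the law of $w(\mathbf x)$ for $\mathbf x\sim\nu$ conditioned on being regular. Let $F$ be as in Lemma~\ref{lem:vertex}, and let $T=\prod_\ell(V'_\ell\setminus V_\ell)^{t_\ell}$. The sets $V'_\ell\setminus V_\ell$ are disjoint, so permuting coordinates produces $t!/\prod_\ell t_\ell!$ disjoint copies of $T$. Since $F$ is invariant under permutations and $\mu_\ell\le\D/p_\ell$,
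\[
\nu(F)\le\frac{\D^t(F\cap T)}{\prod_\ell p_\ell^{t_\ell}}
\le\frac{\prod_\ell t_\ell!}{t!}\cdot\frac{\D^t(F)}{\prod_\ell p_\ell^{t_\ell}}
\le\Big(\frac{8e\epsilon}{\kappa}\Big)^t\prod_\ell\Big(\frac{t_\ell}{t\,p_\ell}\Big)^{t_\ell}.
\]
Dividing by the probability of being regular, which is at least $c^t$, gives \eqref{eq:ball}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:entropy}}

We first record two standard counting facts.

\begin{lemma}\label{lem:patterns}
Let $\W=w_0+A^\top\R^t$, for any $A$ and $w_0$. If $\{h_w:w\in\W\}$ shatters $(x_i)_{i\in I}$, then $(Ax_i)_{i\in I}$ is linearly independent. The number of labelings of $x_1,\dots,x_k$ by $\W$ is at most the number of sets $I\subseteq[k]$ with $(Ax_i)_{i\in I}$ independent, which is at most $(1+ek/t)^t$.
\end{lemma}

\begin{proof}
Suppose $\sum_{i\in I}a_iAx_i=0$ with $a\ne0$. Then $\sum_ia_i\,w\cdot x_i$ is constant on $\W$. Shattering gives $w$ that assigns the label $\operatorname{sign}(a_i)$ whenever $a_i\ne0$, and $w'$ that assigns the opposite labels. Then $a_i(w-w')\cdot x_i>0$ for all such $i$, a contradiction. By Pajor's lemma \cite{pajor}, a class has no more labelings than shattered subsets. Finally, $\sum_{j\le t}\binom kj$ is at most $(ek/t)^t$ if $k\ge t$, and equals $2^k\le(1+k/t)^t$ if $k<t$.
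\end{proof}

\begin{lemma}\label{lem:count}
Let $\Pi$ satisfy \eqref{eq:ball}. A deterministic learner that has at most $N$ possible outputs on targets in $\W$ has error greater than $\epsilon_0N^{-1/t}/2$ with $\Pi$-probability at least $1-2^{-t}$. Its expected error is thus at least $\epsilon_0N^{-1/t}/4$.
\end{lemma}

\begin{proof}
Sum \eqref{eq:ball} over the possible outputs, with $\epsilon=\epsilon_0N^{-1/t}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For continuous $\D$, Theorem~\ref{thm:prior} applies with $t=d-1$ and $\epsilon_0=c$. For diffuse $\D$ we may assume $\tau(s)>0$. Then $(\{0\},\R^d,s,\tau(s))$ is a layer, and the theorem applies with $t=\lceil s/17\rceil$ and $\epsilon_0=c\tau(s)$.

Condition on the learner's unlabeled data and random bits, which are independent of the target. Each batch is now determined by the earlier labels. By Lemma~\ref{lem:patterns}, targets in $\W$ produce at most $N=(1+ek/t)^{rt}$ transcripts, and hence at most $N$ outputs. Lemma~\ref{lem:count} gives both claims, since $17e<50$.
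\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
With $t=d-1$ and $\epsilon_0=c$, \eqref{eq:ball} gives $1\le N(\epsilon)(\epsilon/c)^{d-1}$. For the upper bound, the two classes $\{h_w:w_1=1\}$ and $\{h_w:w_1=-1\}$ have VC dimension at most $d-1$ by Lemma~\ref{lem:patterns}. By Haussler's theorem \cite{haussler}, each has an $(\epsilon/2)$-cover of size at most $ed(4e/\epsilon)^{d-1}$. Since $\D$ is continuous, $w\mapsto h_w$ is $\rho$-continuous at every $w\ne0$, so the two classes are dense in $\{h_w:w\ne0\}$. The two covers, together with $h_0$, form an $\epsilon$-cover.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

\begin{proof}
By Lemma~\ref{lem:patterns} with $A=I$, the VC dimension of halfspaces on a set of points is at most its rank. By exchangeability, the one-inclusion predictor has expected error at most
\begin{equation}\label{eq:oig}
R_{k+1}/(k+1).
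\end{equation}
The increments $R_{j+1}-R_j=\Pr[x_{j+1}\notin\spn(x_1,\dots,x_j)]$ are nonincreasing, so this is at most $R_k/k$.

\emph{Choice of layers.} Let $U_0=\{0\}$ and $q_j=\D(\R^d\setminus U_j)$. If $q_j>0$, let $U_{j+1}\supseteq U_j$ be a subspace of least dimension with $q_{j+1}\le q_j/2$, and put $d_j=\dim U_{j+1}-\dim U_j\ge1$. If $q_j=0$, let $U_{j+1}=U_j$. Let $j^*$ be the first index with $q_j=0$ or $kq_j<d_j$. Put $s_j=d_j$ for $j<j^*$ and $s_{j^*}=\lfloor kq_{j^*}\rfloor$. The rank of a sample is at most $\dim U_{j^*}$ plus the number of its points outside $U_{j^*}$. Since $s_0\ge1$,
\[
R_k\le\dim U_{j^*}+kq_{j^*}\le1+\sum_{j\le j^*}s_j\le2\sum_{j\le j^*}s_j.
\]
If $s_j\ge1$, then $(U_j,U_{j+2},s_j,q_j/4)$ is a layer. Indeed, let $W\supseteq U_j$ have $\dim W<\dim U_j+s_j\le\dim U_{j+1}$. By minimality, the mass outside $W$ exceeds $q_j/2$, and the mass outside $U_{j+2}$ is at most $q_j/4$.

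Keep the layers with $j$ even or those with $j$ odd, whichever have the larger sum of the $s_j$, and renumber them $\ell=1,\dots,m$. Theorem~\ref{thm:prior} applies to them, and
\[
t\ge R_k/68,\qquad\D(\R^d\setminus V_\ell)=4p_\ell,\qquad p_{\ell+1}\le p_\ell/2,\qquad t_\ell\le4kp_\ell.
\]

\emph{Number of labelings.} Let $N$ be the number of labelings of the uniform sample by $\W$. Put $V_{m+1}=\R^d$, and let $n_\ell$ be the number of sample points in $V_{\ell+1}\setminus V_\ell$, so that $\E n_\ell\le4kp_\ell$. The map $A$ vanishes on $V_1$, and $\dim A(V_{\ell+1})\le t_1+\dots+t_\ell$. Consider a subset of the sample whose images under $A$ are independent, and let $j_\ell$ be the number of its points in $V_{\ell+1}\setminus V_\ell$. The subset avoids $V_1$, and $j_1+\dots+j_\ell\le t_1+\dots+t_\ell$ for every $\ell$. Set
\[
\zeta_\ell=\min\Big\{1,\ \sum_{i\le\ell}\frac{t_i}{4kp_i}\Big\}\ \ge\ \frac{t_\ell}{4kp_\ell}.
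\]
The numbers $\log(1/\zeta_\ell)$ are nonnegative and nonincreasing, so summation by parts gives $\prod_\ell\zeta_\ell^{j_\ell-t_\ell}\ge1$. Summing over subsets and using Lemma~\ref{lem:patterns}, we get $N\le\prod_\ell(1+\zeta_\ell)^{n_\ell}\zeta_\ell^{-t_\ell}$. Therefore
\[
\E\log N\le\sum_it_i\sum_{\ell\ge i}\frac{p_\ell}{p_i}+\sum_\ell t_\ell\log\frac{4kp_\ell}{t_\ell}
\le2t+\sum_\ell t_\ell\log\frac{4kp_\ell}{t_\ell}.
\]

\emph{Error bound.} Apply Lemma~\ref{lem:count} conditionally on the sample points and the learner's randomness, and then use Jensen's inequality. The expected error under $\Pi$ is at least
\[
\frac{\epsilon_0}{4}\,e^{-\E[\log N]/t}
\ \ge\ c\prod_\ell\Big(\frac{t\,p_\ell}{t_\ell}\cdot\frac{t_\ell}{4kp_\ell}\Big)^{t_\ell/t}
=\frac{ct}{4k}.
\]
Since $t\ge R_k/68$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:select}}

\begin{proof}
The lower bound is Theorem~\ref{thm:main} with $r=1$, since $(1+50k/s)^{-1}\ge\min\{1,s/k\}/51$.

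For the upper bound, use the notation of Section~\ref{sec:setting}. The cluster $X_j$ has mass at most $\tau(2^{j-1})$ and lies in a subspace of dimension at most $2^j$. By \eqref{eq:oig}, it contributes to the expected error at most
\[
\tau(2^{j-1})\min\Big\{1,\frac{2^j}{\lfloor k/J\rfloor+1}\Big\}
\le2J\,\tau(2^{j-1})\min\Big\{1,\frac{2^{j-1}}{k}\Big\}\le2JM_k,
\]
where we used $2^{j-1}\le d-1$. The subspace $U_0$ has mass zero, so the points in no cluster have mass at most $\tau(2^J)$. This is zero if $2^J\ge d$. Otherwise $2^J>k$, and it is at most $M_k$. The total is at most $(2J^2+1)M_k$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:beta} and~\ref{cor:power}}

\begin{proof}[Proof of Corollary~\ref{cor:beta}]
Part (i) follows from Theorem~\ref{thm:main} with $r=1$ and the upper bound in Theorem~\ref{thm:rank}.

For (ii), the learner that queries $S$ and returns a consistent halfspace always has error at most $\Delta(S)$. So $\Delta(S)\ge cd/k$ by (i). Symmetric differences of halfspaces form a class of VC dimension $O(d)$, and the $\epsilon$-net theorem \cite{behw} gives $\E\Delta(S^u)\le C(d/k)\log(ek/d)$.

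For (iii), Hanneke's learner gives the upper bound, and Theorem~\ref{thm:main} with $r=1$ gives $k\ge cd/\epsilon$. Rotating $w$ continuously to $-w$, we find two halfspaces at distance exactly $3\epsilon$. They label the sample identically with probability $(1-3\epsilon)^k$, and no output is $\epsilon$-close to both. Hence $2\delta\ge(1-3\epsilon)^k$, which gives $k\ge c\log(1/\delta)/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Take $s=\lfloor k^{1/(1+a)}\rfloor$, so that $k\tau(s)=\Theta(s)$. We have $R_k\le s+k\tau(s)$. While the rank is below $s$, each new point raises it with probability at least $\tau(s)$. So $R_k\ge\E\min\{s,\mathrm{Bin}(k,\tau(s))\}=\Omega(s)$, and Theorem~\ref{thm:rank} gives the first claim. Since $\tau$ is nonincreasing, the maximum defining $M_k$ is attained at some $s\le k$. Thus $M_k=\Theta(\max_{s\le k}s^{1-a}/k)=\Theta(k^{-\min\{a,1\}})$, and Theorem~\ref{thm:select} gives the second claim.
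\end{proof}

\subsection{Proof of Proposition~\ref{prop:margin}}

\begin{proof}
We use the following standard facts about isotropic log-concave distributions \cite{lv,bl}. One-dimensional marginals have density at most $1$. Marginals of dimension at most three have density at least $c$ on the ball of radius $1/9$, and at most $Ce^{-c\|x\|}$ everywhere. The last bound implies $\rho(h_v,h_{v'})\le C\angle(v,v')$.

Let $w$ be a unit target. We show by induction that $\angle(\hat w_i,w)\le b_i$ except with probability $i\delta/r$. This is trivial for $i=0$, so assume it for $i$. With probability at least $1-\delta/r$, Hanneke's learner has $\D_i$-error at most $\eta=C(d+\log(r/\delta))/k$. Since $w$ is a candidate for $v=\hat w_{i+1}$, the triangle inequality gives $\D_i\{h_v\ne h_w\}\le2\eta$. The band $|\hat w_i\cdot x|\le b_i$ has mass at most $2b_i$, so
\[
\D\{x:h_v(x)\ne h_w(x),\ |\hat w_i\cdot x|\le b_i\}\le4\eta b_i.
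\]
Let $x'$ be the projection of $x$ onto $\spn(\hat w_i,v,w)$. Suppose that $\|x'\|\le1/9$ and $h_v(x)\ne h_w(x)$. Then one of $v,w$, say $u$, disagrees with $\hat w_i$ on $x$. Hence $|\hat w_i\cdot x|\le|(\hat w_i-u)\cdot x'|\le b_i$, and $x$ lies in the band. By the density lower bound, such points have mass at least $c\angle(v,w)$. Therefore $\angle(v,w)\le4\eta b_i/c\le b_{i+1}$, provided the constant in $\lambda$ is large enough. After $r$ rounds the error is at most $Cb_r=C\pi\lambda^r$.

The degenerate target $w=0$ can be recognized in the first round by spending two queries on $x$ and $-x$ for a random $x$, which affects only the constants.
\end{proof}

\end{document}
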